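\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\vf}{{\bf f}}
\newcommand{\vb}{{\bf b}}
\newcommand{\ve}{{\bf e}}
\newcommand{\one}{{\bf 1}}
\newcommand{\bK}{\bm{\mathcal K}}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cK}{\mathcal K}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cW}{\mathcal W}
\newcommand{\cX}{\mathcal X}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\la}{\lambda}
\newcommand{\La}{\Lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\tn}[1]{{|\!|\!|}{#1}{|\!|\!|}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\gwce}{{\rm gwce}}
\newcommand{\opt}{{\rm opt}}
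\newcommand{\aff}{{\rm aff}}
\newcommand{\lb}{{\rm lb}}
\newcommand{\osc}{{\rm osc}}
\newcommand{\dist}{{\rm dist}}
\newcommand{\minimize}[1]{\underset{#1}{\rm minimize}\;}

\title{Optimal Prediction of Multivalued Functions\\ Beyond the Maximum Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Foucart showed that a function with several dependent outputs is optimally predicted from point samples by an affine map when the model sets are convex and the error is measured in $\ell_\infty$. He asked what happens for other norms, notably $\ell_1$. This article extends his construction to every norm. The resulting map is genuinely optimal, and it is piecewise affine when the norm is polyhedral. If the outputs share a hypothesis class, an affine map obtained from one convex program is genuinely optimal in $\ell_1$. Finally, in Hilbert spaces and in spaces of continuous functions, with shared or with distinct hypothesis classes, the largest possible loss of affine maps in $\ell_p$ is determined up to absolute constants for all $p\in[1,\infty]$.
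\end{abstract}

\section{Introduction}

The problem studied here is to predict the value $\vf(x^{(0)})\in\bR^N$ of an unknown function $\vf=[f_1;\ldots;f_N]$, $N\ge2$, from the samples
$$
y_{m,n}=f_n(x^{(m)}),\qquad m\in[1:M],\quad n\in[1:N],
$$
abbreviated as $y=\La\vf$. As usual in Optimal Recovery \cite{MR}, the points are fixed, $\vf$ is known to lie in a model set $\bK$, and a map $\Delta:\bR^{M\times N}\to\bR^N$ is judged by its global worst-case error
\begin{equation}\label{GWCE}
\gwce(\Delta):=\sup_{\vf\in\bK}\|\vf(x^{(0)})-\Delta(\La\vf)\|.
\end{equation}
Its infimum over all maps is denoted by $\opt$, and its infimum over affine maps by $\aff$. A subscript $p$ indicates that the norm is the $\ell_p$-norm.

The main theorem of Foucart \cite[Theorem 8]{Fou} treats components that belong to convex sets and obey linear relations. It shows that $\aff_\infty=\opt_\infty$ and produces an optimal affine map by convex optimization. It is illustrated there with the two models below, in which $V_1,\ldots,V_N$ are finite-dimensional subspaces, called hypothesis classes, and $\eps_1,\ldots,\eps_N$ are parameters, taken positive here.
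\begin{itemize}
\item[(H)] In a reproducing kernel Hilbert space $H$ containing the constants, $\dist_H(f_n,V_n)\le\eps_n$ for all $n$, and $f_1+\cdots+f_N=1$.
\item[(C)] In $C(\cX)$ with $\cX$ compact, $\dist_{C(\cX)}(f_n,V_n)\le\eps_n$ and $f_n\ge0$ for all $n$, and $f_1+\cdots+f_N=1$.
\end{itemize}
The argument relies on the $\ell_\infty$-norm to split the problem into $N$ scalar ones. For the $\ell_1$-norm, which is the natural choice for probability vectors, \cite{Fou} only shows that affine maps are near optimal with a factor of order $\sqrt N$. Section 5 of that article asks whether a genuinely optimal map can be constructed, whether $\sqrt N$ can be lowered, and what holds for the other $\ell_p$-norms. The two theorems below answer these questions.

The first one deals with genuine optimality. It instantiates Theorems \ref{ThmMain} and \ref{ThmL1}.

\begin{thm}\label{ThmIntro1}
Consider model (H) or model (C).
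\begin{enumerate}
\item[(a)] For every norm on $\bR^N$, an optimal recovery map is assembled from the solutions of convex programs that do not depend on the data $y$. For a polyhedral norm, such as $\ell_1$, there are finitely many programs and the map is continuous and piecewise affine.
\item[(b)] If $V_1=\cdots=V_N$, with arbitrary $\eps_1,\ldots,\eps_N$, then the $\ell_1$-worst-case error is minimized, among all maps, by an affine map of the form
$$
\Delta_n(y)=\sum_{m=1}^M\wh c_m\,y_{m,n}+\eps_n\wh d,\qquad n\in[1:N].
$$
The coefficients come from a single convex program whose size does not depend on $N$. It involves the $\eps_n$'s only through their sum $E$ and their largest subset sum not exceeding $E/2$.
\end{enumerate}
\end{thm}

Part (a) holds in the full generality of Foucart's theorem, and for $\ell_\infty$ it returns his programs and his map. In the situation of (b), it may happen that every affine $\ell_\infty$-optimal map misses the optimal $\ell_1$-error by a factor of order $N$, see Subsection \ref{SubC}.

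The second theorem determines how much can be lost by insisting on affine maps.

\begin{thm}\label{ThmIntro2}
Let $p\in[1,\infty]$ and $1/p+1/q=1$. Let $\kappa_p(N)$ be the smallest constant such that $\aff_p\le\kappa_p(N)\,\opt_p$ in all instances with $N$ components of one of the four types below. Up to factors independent of $N$ and $p$, it is given by
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{c|cc}
 & arbitrary $V_1,\ldots,V_N$ & $V_1=\cdots=V_N$\\ \hline
model (H) & $N^{\min\{1/2,1/p\}}$ & $N^{(2/p-1)_+/q}$\\
model (C) & $N^{\min\{1/2,1/p\}}$ & $N^{1/(pq)}$
\end{tabular}
\end{center}
The lower bounds already hold with $M\le2$ and $\dim(V_n)\le4$.
\end{thm}

Thus the order $\sqrt N$ for $\ell_1$ cannot be lowered in either model, so the maps in Theorem \ref{ThmIntro1}(a) cannot be affine in general. With a shared hypothesis class, there is no loss at $p=1$ and $p=\infty$. In between, the loss peaks at $N^{1/4}$ for $p=2$ in model (C) and at $N^{1/8}$ for $p=4/3$ in model (H).

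The article is organized as follows. Section \ref{SecPrel} fixes the abstract setting, reviews earlier work, and gives a simple near-optimal affine map. Section \ref{SecMain} contains the constructions for abstract convex model sets. Section \ref{SecInst} specializes them to the two models and completes the proof of Theorem \ref{ThmIntro2}. Section \ref{SecEnd} lists remaining questions, and an appendix supplies a sign matrix used in one example.

\paragraph{Notation.}
All spaces are real, and $F^*$ is the space of linear functionals on $F$. For $\eta\in F^*$ and $\cS\subseteq F$, the support function is $\tn{\eta}_\cS:=\sup_\cS\eta$ and the oscillation is $\osc_\cS(\eta):=\sup_\cS\eta-\inf_\cS\eta$. The exponent $q$ is always conjugate to $p$. The standard basis vectors are $\ve_n$ and the all-ones vector is $\one$. For an index set $S$, the vector $z_S$ agrees with $z$ on $S$ and vanishes elsewhere, and $\eps(S):=\sum_{n\in S}\eps_n$. A norm on $\bR^N$ is called symmetric if it is invariant under permutations and sign changes of the coordinates and if $\|\ve_1\|=1$. In this case, one sets $\varphi(k):=\|\ve_1+\cdots+\ve_k\|$. Averaging over permutations shows that
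\begin{equation}\label{Avg}
\|z\|\ge\frac{\varphi(k)}k\,\|z\|_1\qquad\text{if $z$ has at most $k$ nonzero entries.}
\end{equation}

\section{Preliminary Material}\label{SecPrel}

This section recalls what is known and then proves the upper bounds in the first column of the table.

\subsection{The abstract setting and earlier results}

Following \cite{Fou}, let $\cK_1,\ldots,\cK_N$ be convex subsets of a vector space $F$, let $A\in\bR^{L\times N}$ and $\vb\in F^L$, and assume that
$$
\bK:=\{\vf\in F^N:\ f_1\in\cK_1,\ldots,f_N\in\cK_N,\ A\vf=\vb\}
$$
is nonempty. The data $y=\La\vf$ have columns $y_n=\la(f_n)$ for a linear map $\la:F\to\bR^M$. The quantity of interest, which replaces $\vf(x^{(0)})$ in \eqref{GWCE}, is $\Gamma\vf=[\gamma_1(f_1);\ldots;\gamma_N(f_N)]$ with $\gamma_n\in F^*$. One has the standard estimates
$$
\lb\le\opt\le2\,\lb,\qquad\text{where}\quad
\lb:=\tfrac12\sup\{\|\Gamma\vf-\Gamma\vf'\|:\ \vf,\vf'\in\bK,\ \La\vf=\La\vf'\}.
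$$
The first is the triangle inequality, and the second is achieved by returning $\Gamma\vf'$ for any $\vf'\in\bK$ consistent with the data. It is assumed throughout that $\lb<\infty$, since otherwise all maps have infinite error. The closest earlier results are the following.

\begin{enumerate}
\item[(i)] If $\cS$ is a nonempty convex set, $\ell$ a linear map into a Euclidean space, and $\eta$ a linear functional, then
\begin{equation}\label{Suk}
\min_c\ \osc_\cS(\eta-\ip c\ell)=\sup\{\eta(u-u'):\ u,u'\in\cS,\ \ell(u)=\ell(u')\}.
\end{equation}
This is Sukharev's theorem \cite{Suk}. For $\cS=-\cS$, it becomes Smolyak's theorem, namely $\min_c\tn{\eta-\ip c\ell}_\cS=\tn{\eta}_{\cS\cap\ker\ell}$.

\item[(ii)] Returning a Chebyshev center of $\Gamma(\bK\cap\La^{-1}\{y\})$ is always optimal \cite{MR}, but it poses a new problem over the model set for each $y$. For some nonlinear scalar quantities of interest, Foucart \cite{FouNL} builds optimal maps as suprema and infima of precomputed affine functionals. Theorem \ref{ThmMain} shares this idea.

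\item[(iii)] For symmetric convex model sets and $m$ scalar observations, linear maps lose at most a factor $1+\sqrt m$ \cite{CW}. For convex model sets, affine maps lose at most twice the projection constant of the output space \cite[Proposition 13]{Fou}. For intersections of concentric ellipsoids and $p\le2$, the loss is only logarithmic \cite{JN}. Theorem \ref{ThmIntro2} shows that this fails for model (H), which need not have a center of symmetry. The recent bounds of \cite{KNU} for nonsymmetric sets let the affine algorithm choose its own observations, so they do not apply to prescribed samples.

\item[(iv)] The examples of Section \ref{SecInst} rest on two known sources of nonlinearity. One is the suboptimality of linear denoising over $\ell_1$-balls, studied for Gaussian noise by Donoho and Johnstone \cite{DJ}. The other is Kashin's Euclidean sections of $\ell_1^N$ \cite{Kas}, used in the error-correction format of \cite{CT}. The task here is to realize them within models (H) and (C) and to match them by upper bounds.
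\end{enumerate}

\subsection{A simple affine map for arbitrary model sets}

The following is a constructive variant of the projection-constant bound in (iii).

\begin{prop}\label{PropGen}
For any linear quantity of interest $\Gamma:F^N\to\bR^D$, fewer than $2D$ applications of \eqref{Suk} yield an affine map with $\gwce_p\le D^{\min\{1/2,1/p\}}\lb_p$.
\end{prop}

\begin{proof}
For each $\xi\in\bR^D$, \eqref{Suk} provides an affine functional $\Delta_\xi$ with $|\ip\xi{\Gamma\vf}-\Delta_\xi(\La\vf)|\le\|\xi\|_q\lb_p$ on $\bK$. For $p\ge2$, use $[\Delta_{\ve_1};\ldots;\Delta_{\ve_D}]$. For $p\le2$, let $Q\in\{\pm1\}^{J\times D}$ consist of $D$ columns of a Walsh--Hadamard matrix of order $J<2D$, so that $Q^\top Q=J\,{\rm Id}$. With $\xi_1,\ldots,\xi_J$ denoting its rows, use $J^{-1}Q^\top[\Delta_{\xi_1};\ldots;\Delta_{\xi_J}]$. The error vector is $J^{-1}Q^\top r$ with $\|r\|_\infty\le D^{1/q}\lb_p$. Its $\ell_2$-norm is at most $D^{1/q}\lb_p$, so its $\ell_p$-norm is at most $\sqrt D\,\lb_p$.
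\end{proof}

\section{Constructive Results for Other Norms}\label{SecMain}

Two lemmas are isolated first. One leads to the general construction of Subsection \ref{SubAbs}, and the other to the affine constructions of Subsection \ref{SubSim}.

\subsection{Two key lemmas}

The first lemma is a version of \eqref{Suk} for more than two elements having the same data.

\begin{lem}\label{LemDual}
Let $\cS$ and $\ell$ be as in \eqref{Suk}, let $\eta_1,\ldots,\eta_J$ be linear functionals, and suppose that
$$
r:=\sup\Big\{\sum\nolimits_j\eta_j(u_j):\ u_1,\ldots,u_J\in\cS,\ \ell(u_1)=\cdots=\ell(u_J)\Big\}<\infty.
$$
Then $r=\min\big\{\sum_j\tn{\eta_j-\ip{c_j}\ell}_\cS:\ \sum_jc_j=0\big\}$.
\end{lem}

\begin{proof}
Any $c_j$'s summing to zero clearly give a value at least $r$. For the converse, consider the concave function
$$
\Psi(w_1,\ldots,w_J):=\sup\Big\{\sum\nolimits_j\eta_j(u_j):\ u_j\in\cS,\ \ell(u_1)-w_1=\cdots=\ell(u_J)-w_J\Big\}.
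$$
Its effective domain is the sum of $\ell(\cS)^J$ and the diagonal subspace. The relative interior of $\ell(\cS)^J$ meets the diagonal, so $0$ lies in the relative interior of this domain. As $\Psi(0)=r$ is finite, $\Psi$ has a supergradient $(c_1,\ldots,c_J)$ at $0$ \cite[Theorems 7.2 and 23.4]{Roc}. Since $\Psi$ is constant on the diagonal, $\sum_jc_j=0$. For all $u_j\in\cS$,
$$
\sum\nolimits_j\eta_j(u_j)\le\Psi(\ell(u_1),\ldots,\ell(u_J))\le r+\sum\nolimits_j\ip{c_j}{\ell(u_j)},
$$
and it remains to rearrange and take suprema.
\end{proof}

The second lemma describes how components with proportional model sets can be merged. Let $\cC\subseteq F$ be nonempty and convex, let $\eps_n>0$ for $n$ in a finite set $I$, and put $E:=\eps(I)$. For $w\in E\,\cC$ and $\tau\in[0,E]$, define
$$
\cP(\tau,w):=\{u\in\tau\,\cC:\ w-u\in(E-\tau)\,\cC\}.
$$

\begin{lem}\label{LemMerge}
The following properties hold.
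\begin{enumerate}
\item[(a)] The triples $(\tau,w,u)$ with $u\in\cP(\tau,w)$ form a convex set. Moreover, $(\tau/E)w\in\cP(\tau,w)$ and $\cP(E-\tau,w)=w-\cP(\tau,w)$.
\item[(b)] For $S\subseteq I$, the set $\cP(\eps(S),w)$ consists of the sums $\sum_{n\in S}f_n$ with $f_n\in\eps_n\cC$ and $\sum_{n\in I}f_n=w$. An element $u$ is obtained from its {\em lift}
$$
f_n=\frac{\eps_n}{\eps(S)}\,u\quad(n\in S),\qquad f_n=\frac{\eps_n}{E-\eps(S)}\,(w-u)\quad(n\in I\setminus S).
$$
\item[(c)] For such $f_n$'s, for $\eta\in F^*$, and for $|\tau-E/2|\le|\eps(S)-E/2|$,
$$
\Big|\sum_{n\in S}\eta\Big(f_n-\frac{\eps_n}Ew\Big)\Big|\le\osc_{\cP(\tau,w)}(\eta).
$$
\end{enumerate}
\end{lem}

\begin{proof}
Parts (a) and (b) follow from $\alpha\cC+\beta\cC=(\alpha+\beta)\cC$ for $\alpha,\beta\ge0$. The sum in (c) equals $\eta(u-u')$ with $u,u'\in\cP(\eps(S),w)$. Write $\tau=\theta\eps(S)+(1-\theta)(E-\eps(S))$ with $\theta\in[0,1]$. Then
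$$
u-u'=[\theta u+(1-\theta)(w-u')]-[\theta u'+(1-\theta)(w-u)],
$$
and both brackets belong to $\cP(\tau,w)$ by (a).
\end{proof}

\subsection{The main result in abstract form}\label{SubAbs}

Write the norm on $\bR^N$ as $\|z\|=\sup_{\xi\in\Xi}\ip\xi z$ with $\Xi=-\Xi\subseteq\bR^N\setminus\{0\}$. A {\em circuit} is a probability vector $\pi$ on $\Xi$ whose support is affinely independent and which satisfies $\sum_\xi\pi_\xi\,\xi=0$. Its support has at most $N+1$ elements, and every pair $\{\pm\xi\}$ supports a circuit. To each circuit, associate the following convex program in the variables $e\in\bR$, $c_\xi\in\bR^{M\times N}$, and $d_\xi\in\bR$, where $\xi$ ranges over the support of $\pi$:
\begin{equation}\label{ProgMain}
\minimize{c,d,e}e\quad\text{s.to}\quad
\tn{\ip\xi\Gamma-\ip{c_\xi}\La}_{\bK}\le e+d_\xi,\qquad
\sum_\xi\pi_\xi c_\xi=0,\qquad\sum_\xi\pi_\xi d_\xi=0.
\end{equation}

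\begin{thm}\label{ThmMain}
For every circuit $\pi$, the program \eqref{ProgMain} has a solution $(c^\pi,d^\pi,e^\pi)$, and $\opt=\sup_\pi e^\pi$. Set
$$
a_\xi(y):=\inf_{\pi:\,\pi_\xi>0}\big(\ip{c^\pi_\xi}y+d^\pi_\xi\big),\qquad
\cZ(y):=\{z\in\bR^N:\ \ip\xi z\ge a_\xi(y)\text{ for all }\xi\in\Xi\}.
$$
Then $\cZ(y)$ is nonempty for $y\in\La(\bK)$, and any map with $\Delta(y)\in\cZ(y)$ for these $y$ is optimal. If $\Xi$ is finite, then $\cZ(y)$ is nonempty for all $y$, and its point of least Euclidean norm defines a continuous piecewise affine optimal map.
\end{thm}

\begin{proof}
Fix a circuit $\pi$. If elements $\vf_\xi\in\bK$ all have the same data $y$, then any map $\Delta$ satisfies
$$
\sum\nolimits_\xi\pi_\xi\ip\xi{\Gamma\vf_\xi}=\sum\nolimits_\xi\pi_\xi\ip\xi{\Gamma\vf_\xi-\Delta(y)}\le\gwce(\Delta).
$$
For fixed $c$, the least feasible $e$ in \eqref{ProgMain} is $\sum_\xi\pi_\xi\tn{\ip\xi\Gamma-\ip{c_\xi}\La}_{\bK}$. Hence Lemma \ref{LemDual}, applied to the functionals $\pi_\xi\ip\xi\Gamma$, shows that a solution exists and that $e^\pi\le\opt$. With $e^*:=\sup_\pi e^\pi$, the constraints give
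\begin{equation}\label{Major}
\ip\xi{\Gamma\vf}\le a_\xi(\La\vf)+e^*\qquad\text{for all }\vf\in\bK,\ \xi\in\Xi.
\end{equation}
In particular, $a_\xi(y)$ is finite for $y\in\La(\bK)$. It is finite for all $y$ when $\Xi$ is finite.

For such a $y$, suppose that finitely many of the inequalities defining $\cZ(y)$ are inconsistent. By Farkas' lemma, $\sum_\xi\pi_\xi a_\xi(y)>0$ for some probability vector $\pi$ on the corresponding $\xi$'s with $\sum_\xi\pi_\xi\xi=0$. One may take $\pi$ to be a vertex of the polytope of these zero-mean probability vectors, and such a vertex is a circuit. But then
$$
\sum\nolimits_\xi\pi_\xi a_\xi(y)\le\sum\nolimits_\xi\pi_\xi\big(\ip{c^\pi_\xi}y+d^\pi_\xi\big)=0,
$$
a contradiction. The inequalities attached to a basis contained in $\Xi$ and to its opposite define a compact set. The finite intersection property therefore gives $\cZ(y)\ne\emptyset$.

If $\Delta(\La\vf)\in\cZ(\La\vf)$, then \eqref{Major} yields $\ip\xi{\Gamma\vf-\Delta(\La\vf)}\le e^*$ for all $\xi\in\Xi$. Thus $\opt\le\gwce(\Delta)\le e^*\le\opt$.

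Finally, let $\Xi$ be finite. The $a_\xi$'s are then piecewise affine, and the Karush--Kuhn--Tucker conditions show that the graph of the least-norm selection is a finite union of polyhedra. The selection is consequently affine on each of finitely many closed polyhedra covering $\bR^{M\times N}$, and so it is continuous.
\end{proof}

The support function of $\bK$ can be replaced by those of the $\cK_n$'s. If $\vb$ lies in the algebraic interior of $A(\cK_1\times\cdots\times\cK_N)$, then a functional $\bm\eta(\vf)=\sum_n\eta_n(f_n)$ satisfies
\begin{equation}\label{Supp}
\tn{\bm\eta}_{\bK}=\min_{\bm\mu\in(F^*)^L}\Big\{\sum_{l=1}^L\mu_l(b_l)+\sum_{n=1}^N\tn{\eta_n-{\textstyle\sum_l}A_{l,n}\mu_l}_{\cK_n}\Big\}.
\end{equation}
Indeed, the inequality $\le$ is immediate. When the left-hand side is finite, equality holds for a supergradient of this concave function of $\vb$, which exists by the Hahn--Banach theorem. This is \cite[Lemma 5]{Fou}, with an added interior condition that rules out nonattainment, as occurs for a line tangent to a disk. The condition serves only to write programs explicitly and enters none of the optimality proofs.

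For the $\ell_\infty$-norm, take $\Xi=\{\pm\ve_1,\ldots,\pm\ve_N\}$. The circuits are the $N$ antipodal pairs, and $\cZ(y)$ is a single point depending affinely on $y$. In view of \eqref{Supp}, Theorem \ref{ThmMain} then reduces to \cite[Theorem 8]{Fou}.

\subsection{Two affine constructions in case of similar components}\label{SubSim}

Partition $[1:N]$ into {\em groups} $I_1,\ldots,I_G$ with the following property: for $n\in I_g$, the columns of $A$ coincide, the $\gamma_n$'s equal a common $\gamma^{(g)}$, and $\cK_n=\eps_n\cC_g$ for a convex set $\cC_g$ and some $\eps_n>0$. The partition into singletons always qualifies. In models (H) and (C), components with the same hypothesis class can be grouped, whatever their $\eps_n$'s. The {\em one-group case} means that $G=1$ and that the relation is $f_1+\cdots+f_N=b$.

\paragraph{The $\ell_1$-norm.}
Put $E_g:=\eps(I_g)$. Let $s_g=\eps(S_g)$, $S_g\subseteq I_g$, be the largest subset sum not exceeding $E_g/2$, and let $t_g:=E_g-s_g$. No subset sum lies strictly between $s_g$ and $t_g$. The group is {\em balanced} if $s_g=t_g$, for example if it consists of an even number of components with equal $\eps_n$'s. Write $E,s,t$ for the corresponding vectors in $\bR^G$.

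Let $\cW\subseteq F^G$ be the convex set of group sums $w=(\sum_{n\in I_g}f_n)_g$ with $\vf\in\bK$, and let $\cP_g$ be the set of Lemma \ref{LemMerge} for the $g$th group. For $\tau\in\prod_g[0,E_g]$ and $c=(c_1,\ldots,c_G)\in(\bR^M)^G$, define $\eta_g:=\gamma^{(g)}-\ip{c_g}\la$ and
$$
\cD(\tau):=\{(2u_g-w_g)_g:\ w\in\cW,\ u_g\in\cP_g(\tau_g,w_g)\},\qquad
\Phi_c(\tau):=\sup_{h\in\cD(\tau)}\sum_g\eta_g(h_g).
$$
The function $\Phi_c(\tau)$ is convex in $c$. By Lemma \ref{LemMerge}(a), it is concave in $\tau$ and never equals $-\infty$. Thanks to this concavity, one sign pattern will control all the $2^N$ patterns in the $\ell_1$-norm.

\begin{thm}\label{ThmL1}
(a) Assume the one-group case, or that all groups are balanced. Then $\Phi_c(s)+\Phi_c(t)$ has a minimizer $\wh c$. Let $2\wh d$ be the slope $(\Phi_{\wh c}(t)-\Phi_{\wh c}(s))/(t-s)$ if $s\ne t$, and a supergradient of $\Phi_{\wh c}$ at $s$ if $s=t$. The affine map
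$$
\Delta_n(y)=\ip{\wh c_g}{y_n}+\eps_n\wh d_g,\qquad n\in I_g,
$$
is optimal in $\ell_1$, and $\opt_1=\lb_1=(\Phi_{\wh c}(s)+\Phi_{\wh c}(t))/2$.

(b) For any partition into $G$ groups, $\aff_1\le(\sqrt G+2)\,\lb_1$.
\end{thm}

\begin{proof}
Let $w\in\cW$ and $u_g,u_g'\in\cP_g(s_g,w_g)$ satisfy $\la(u_g)=\la(u_g')$ for all $g$. Their lifts along the $S_g$'s belong to $\bK$, because $A\vf$ depends only on the group sums, and they have the same data. Their images under $\Gamma$ are at $\ell_1$-distance $2\sum_g|\gamma^{(g)}(u_g-u_g')|$. Therefore
\begin{equation}\label{LiftL1}
\sum\nolimits_g|\gamma^{(g)}(u_g-u_g')|\le\lb_1.
\end{equation}

(a) Since $\cD(t)=-\cD(s)$, the sum $\Phi_c(s)+\Phi_c(t)$ is an oscillation over the convex set $\cD(s)$. By \eqref{Suk}, its minimum exists and equals
$$
\sup\Big\{\sum\nolimits_g\gamma^{(g)}(h_g-h_g'):\ h,h'\in\cD(s),\ \la(h_g)=\la(h_g')\text{ for all }g\Big\}.
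$$
One may assume here that $h$ and $h'$ come from the same $w$. In the one-group case, this is because $\cW=\{b\}$. In the balanced case, $\cD(s)$ is symmetric, so $h,h'$ can be replaced by $\pm(h-h')/2$, and opposite elements are obtained from the same $w$ by exchanging $u_g$ and $w_g-u_g$. Thus $h-h'=2(u-u')$, and \eqref{LiftL1} gives
$$
e:=\tfrac12\big(\Phi_{\wh c}(s)+\Phi_{\wh c}(t)\big)\le\lb_1.
$$
The concave function $\Phi_{\wh c}$ is finite at the interior point $s$. It is therefore finite everywhere, and $\wh d$ is well defined.

Now let $S\subseteq[1:N]$ and $\tau_g:=\eps(S\cap I_g)$. One has
$$
\Phi_{\wh c}(\tau)\le e+\ip{\wh d}{2\tau-E}.
$$
For $s=t$, this is the supergradient inequality. For $s\ne t$, it holds because $\tau\notin(s,t)$ and a concave function lies below its secant line outside the interval defining that line. Let $\sigma_n=1$ on $S$ and $\sigma_n=-1$ elsewhere. For $\vf\in\bK$, Lemma \ref{LemMerge}(b) gives
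$$
\ip\sigma{\Gamma\vf-\Delta(\La\vf)}=\sum_g\eta_g\Big(\sum_{n\in I_g}\sigma_nf_n\Big)-\ip{\wh d}{2\tau-E}\le\Phi_{\wh c}(\tau)-\ip{\wh d}{2\tau-E}\le e.
$$
Maximizing over $S$ and $\vf$ shows that $\gwce_1(\Delta)\le e\le\lb_1\le\opt_1$.

(b) The set $\{(u_g-u_g')_g:\ w\in\cW,\ u_g,u_g'\in\cP_g(s_g,w_g)\}$ is convex and symmetric. By \eqref{LiftL1} and the symmetric case of \eqref{Suk}, there is a $c$ such that
$$
\sum\nolimits_g\osc_{\cP_g(s_g,w_g)}(\eta_g)\le\lb_1\qquad\text{for all }w\in\cW.
$$
The linear map $\Gamma'\vf:=(\gamma^{(g)}(w_g))_g$ satisfies $\|\Gamma'\vf\|_1\le\|\Gamma\vf\|_1$ on $F^N$. By Proposition \ref{PropGen}, it is recovered by an affine map $\Delta'$ with $\ell_1$-error at most $\sqrt G\,\lb_1$. For $n\in I_g$, set
$$
\Delta_n(y):=\frac{\eps_n}{E_g}\Delta_g'(y)+\Big\langle c_g,\ y_n-\frac{\eps_n}{E_g}\sum_{i\in I_g}y_i\Big\rangle.
$$
The $n$th error is
$$
\frac{\eps_n}{E_g}\big(\gamma^{(g)}(w_g)-\Delta_g'(\La\vf)\big)+\eta_g\Big(f_n-\frac{\eps_n}{E_g}w_g\Big).
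$$
The first terms contribute at most $\sqrt G\,\lb_1$ to the $\ell_1$-norm. The second terms sum to zero on each $I_g$, so their $\ell_1$-norm there is twice the sum of the positive ones. By Lemma \ref{LemMerge}(c), this is at most $2\,\osc_{\cP_g(s_g,w_g)}(\eta_g)$. Summing over $g$ finishes the proof.
\end{proof}

In the one-group case, the index $g$ is dropped and one writes $\eta_c=\gamma-\ip c\la$. If $b$ lies in the algebraic interior of $E\,\cC$, then \eqref{Supp} gives, for $0<\tau<E$,
$$
\Phi_c(\tau)=\min_{\mu\in F^*}\big\{\mu(b)+\tau\tn{\eta_c-\mu}_\cC+(E-\tau)\tn{-\eta_c-\mu}_\cC\big\}.
$$
The optimal map is thus found by solving the single program
\begin{equation}\label{ProgL1}
\minimize{\mu^\pm\in F^*,\ c\in\bR^M,\ d,e\in\bR}e\quad\text{s.to}\quad
\mu^\pm(b)+s\,\tn{\pm\eta_c-\mu^\pm}_\cC+t\,\tn{\mp\eta_c-\mu^\pm}_\cC\le e\mp(t-s)d.
\end{equation}
If $s<t$, a solution gives both $\wh c$ and $\wh d$. If $s=t$, the formula for $\Phi_c$ shows that one can take $2\wh d=\tn{\eta_{\wh c}-\mu^+}_\cC-\tn{-\eta_{\wh c}-\mu^+}_\cC$.

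\paragraph{Symmetric norms.}
Still in the one-group case, define
\begin{equation}\label{Omega}
\omega(\tau):=\sup\{\gamma(u-u'):\ u,u'\in\cP(\tau,b),\ \la(u)=\la(u')\}=\min_c\ \osc_{\cP(\tau,b)}(\eta_c).
\end{equation}
By Lemma \ref{LemMerge}(a), $\omega$ is nonnegative, concave, and symmetric about $E/2$. Since $\cD(s)=2\cP(s,b)-b$, Theorem \ref{ThmL1} says that $\aff_1=\omega(s)$. For a symmetric norm and a nonempty set $S$ with $|S|\le k$, comparing two lifts on $S$ and then using \eqref{Avg} gives
\begin{equation}\label{LiftSym}
\omega(\eps(S))\le2\,\frac{\eps(S)}{\|\eps_S\|}\,\lb\le\frac{2k}{\varphi(k)}\,\lb.
\end{equation}

\begin{thm}\label{ThmSym}
In the one-group case, for any symmetric norm and $k:=\lceil\varphi(N)\rceil$,
$$
\aff\le\frac{4k}{\varphi(k)}\,\lb.
$$
In particular, $\aff_p\le8N^{1/(pq)}\opt_p$.
\end{thm}

\begin{proof}
Among the sets of at most $k$ indices, choose $S$ with $\tau:=\eps(S)$ closest to $E/2$. Let $c$ attain the minimum in \eqref{Omega}, and put $\Delta_n(y):=\ip c{y_n}+\eps_n\eta_c(b)/E$. The error vector has entries $z_n=\eta_c(f_n-\eps_nb/E)$. By Lemma \ref{LemMerge}(c), any sum of at most $k$ entries has modulus at most $\omega(\tau)$. Treating positive and negative entries separately, the $k$ largest moduli $z_1^*\ge\cdots\ge z_k^*$ add up to at most $2\omega(\tau)$. Since $\varphi(N)\le k$,
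$$
\|z\|\le\sum_{i=1}^k(z_i^*-z_k^*)+\varphi(N)z_k^*\le2\omega(\tau).
$$
The bound now follows from \eqref{LiftSym}. For $\ell_p$, one has $k/\varphi(k)=\lceil N^{1/p}\rceil^{1/q}$.
\end{proof}

\section{Instantiation in the Two Models}\label{SecInst}

The first two subsections treat a shared hypothesis class $V$. They make \eqref{ProgL1} explicit and establish the second column of the table. The third subsection completes the first column.

The examples with a shared class have equal $\eps_n$'s and use the following reduction. Averaging an affine map over simultaneous permutations of the components of its input and output does not increase its error in any symmetric norm. The averaged map acts on each sample vector through a matrix commuting with all permutations. Hence, if only one given sample vector changes, by a vector $z$ with zero sum, then the output changes by $cz$ for a fixed scalar $c$. Below, $\sigma\in\{0,\pm1\}^N$ has zero sum and $2\lfloor N/2\rfloor$ nonzero entries, so that $\|\sigma\|\ge\frac23\varphi(N)$ by \eqref{Avg}.

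\subsection{Hilbert spaces}

Here $\cC=\{f:\dist_H(f,V)\le1\}$, so $\tn\eta_\cC$ is the norm of $\eta$ if $\eta_{|V}=0$ and is infinite otherwise. When $\dist_H(1,V)<E$, the program \eqref{ProgL1} applies. Projecting the Riesz representers of $\mu^\pm$ orthogonally onto the span of $V$, the constant $1$, and the kernel sections at $x^{(0)},\ldots,x^{(M)}$ preserves feasibility. As in \cite[Subsection 4.1]{Fou}, one obtains a finite second-order cone program. For other $p$, Theorem \ref{ThmSym} can be improved.

\begin{prop}\label{PropH}
In model (H) with a shared hypothesis class, $\aff_p\le24\lceil N^{(2/p-1)_+}\rceil^{1/q}\lb_p$. For $p\le2$, there is an instance with $M=1$ in which $\aff_p\ge\frac1{12}N^{(2/p-1)/q}\opt_p>0$.
\end{prop}

\begin{proof}
Rescale the norm of $H$ so that $E=1$, and arrange that $\eps_1\ge\cdots\ge\eps_N$. If $V=H$ or $\dist_H(1,V)=1$, then $\bK$ is an affine subspace, so the finite quantity $\lb_p$ vanishes and Proposition \ref{PropGen} applies. Otherwise, with $Q$ the orthogonal projector onto $V^\perp$, write $Q1=(1-\rho)u_0$, where $\rho\in(0,1]$ and $u_0\in V^\perp$ is a unit vector. Set
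$$
\alpha:=(1/p-1/2)_+,\qquad k_0:=\lceil N^{2\alpha}\rceil,\qquad\tau_k:=\eps_1+\cdots+\eps_k,\qquad H':=(V+\bR u_0)^\perp.
$$

Suppose first that $\tau_{k_0}\ge1/4$, and let $k\le k_0$ be minimal with $\tau_k\ge1/4$. Either $\tau_k\le1/2$, or $k=1$ and $\tau_1=t$. In both cases, the concavity and symmetry of $\omega$ give $\omega(s)\le2\omega(\tau_k)$. By \eqref{LiftSym}, $\aff_p\le\aff_1=\omega(s)\le4k_0^{1/q}\lb_p$.

Suppose now that $\tau_{k_0}<1/4$. Let $k\ge k_0$ be minimal with $\tau:=\tau_k\ge\rho/4$, and let $S:=[1:k]$. If $k>k_0$, then $\tau\le2\tau_{k-1}<\rho/2$, so $\tau\le1/2$ in any case. Take $\eta=\eta_c$ attaining $\omega:=\omega(\tau)$ in \eqref{Omega}. It vanishes on $V$, because $\cP(\tau,1)$ is invariant under translation by $V$. For $h\in H'$, the element $(\tau-x)u_0+h$ belongs to $\cP(\tau,1)$ exactly when
$$
\|h\|_H^2\le x(2\tau-x)\qquad\text{and}\qquad\|h\|_H^2\le(\rho-x)(2-2\tau-\rho+x).
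$$
For $0\le x\le\rho/4$, both right-hand sides are at least $\tau x$. Indeed, $x\le\tau$, and the second one is at least $(\rho-x)(1-\rho+x)\ge x(1-x)$. Taking first $h=0$ and then $x=\rho/4$ yields
\begin{equation}\label{Lens}
\rho\,|\eta(u_0)|\le4\omega,\qquad\sqrt{\tau\rho}\,\|\eta_{|H'}\|\le\omega.
\end{equation}
For $\vf\in\bK$, write $Qf_n=(\eps_n-\rho\pi_n)u_0+h_n$ with $h_n\in H'$. The model assumptions imply $\sum_n\pi_n=1$, $0\le\rho\pi_n\le2\eps_n$, and $\|h_n\|_H^2\le2\eps_n\rho\pi_n$. By \eqref{Lens}, the error vector $z$ of the map $\Delta_n(y):=\ip c{y_n}+\eps_n\eta(u_0)$ obeys
$$
|z_n|\le\omega\,(4\pi_n+\sqrt2\,\zeta_n),\qquad\zeta_n:=\sqrt{\eps_n\pi_n/\tau}.
$$
Outside $S$, one has $\eps_n/\tau\le1/k$, and hence $\|\zeta_{S^c}\|_2\le k^{-1/2}$.

If $k=k_0$, then $\|\zeta_{S^c}\|_p\le N^\alpha k^{-1/2}\le1$, while $\|\zeta_S\|_1\le1$ by the Cauchy--Schwarz inequality. Thus $\|z\|_p\le7\omega\le14k_0^{1/q}\lb_p$.

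If $k>k_0$, then $\tau<\rho/2$ gives $\pi_n\le\zeta_n\le\eps_n/\tau$, so $|z_n|\le6\omega\zeta_n$. With $R:=\|\eps_S\|_p/\tau\ge k^{-1/q}$, one has $\|\zeta_S\|_p\le R$. Using also $\|\zeta_{S^c}\|_\infty\le1/k$ when $p>2$, H\"older's inequality gives
$$
\|\zeta_{S^c}\|_p\le(N/k)^\alpha k^{-1/q}\le N^{2\alpha/q}R\le k_0^{1/q}R.
$$
Since $\omega R\le2\lb_p$ by \eqref{LiftSym}, it follows that $\|z\|_p\le24k_0^{1/q}\lb_p$. The upper bound is proved.

For the lower bound, let $H$ have kernel $1+xx'$ on $[0,1]$. Take $V=\{0\}$, $\eps_n=\eps:=1/(N-1)$, $x^{(0)}=0$, and $x^{(1)}=\bar x:=N^{1/2-1/p}$. The model set consists of the functions $f_n(x)=\eps(1-\pi_n+z_nx)$ with
$$
(1-\pi_n)^2+z_n^2\le1,\qquad\sum\nolimits_n\pi_n=1,\qquad\sum\nolimits_nz_n=0.
$$
In particular, $\pi\ge0$ and $\|z\|_2^2\le2$. Two elements with the same data satisfy $\pi-\pi'=\bar x(z-z')$. This vector has $\ell_1$-norm at most $2$ and $\ell_2$-norm at most $2\sqrt2\,\bar x$, so $\opt_p\le3\eps\bar x^{2/q}$ by interpolation.

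Consider an averaged affine map with error $e$ and scalar $c$. The two elements with $z=0$ and $\pi\in\{\ve_1,\ve_2\}$ give $\eps|1-c|\le2e$. The two with $\pi=\one/N$ and $z=\pm\sigma/\sqrt N$ give $\frac23\eps|c|\le e$. Hence $\aff_p\ge\eps/4$, which yields the stated ratio. It also forces $\opt_p>0$, by Proposition \ref{PropGen}.
\end{proof}

\subsection{Spaces of continuous functions}\label{SubC}

Here $\cC=\{f\ge0:\dist_{C(\cX)}(f,V)\le1\}$. It is the intersection of two convex sets with a common interior point, so its support function is the infimal convolution of theirs. In terms of signed Borel measures,
$$
\tn\eta_\cC=\min\{\|\nu\|_{\rm TV}:\ \nu_{|V}=0,\ \nu-\eta\ge0\}.
$$
When $\dist_{C(\cX)}(1,V)<E$, the program \eqref{ProgL1} thus becomes a program over measures of the kind treated in \cite[Subsection 4.2]{Fou}. It simplifies further when $V$ contains the constants.

\begin{cor}\label{CorC}
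In model (C) with a shared hypothesis class $V\ni1$,
$$
\opt_1=\min_{c\in\bR^M,\ \nu_{|V}=0}\ \Big\|\delta_{x^{(0)}}-\sum_{m=1}^Mc_m\delta_{x^{(m)}}-\nu\Big\|_{\rm TV}+2s\,\|\nu\|_{\rm TV}.
$$
For any minimizer $\wh c$, the linear predictor $\sum_m\wh c_m\vf(x^{(m)})$ is optimal in $\ell_1$.
\end{cor}

\begin{proof}
For $0<\tau<E$, one has $\cD(\tau)=\{h:\ \|h\|_\infty\le1,\ \dist(h,V)\le2\min\{\tau,E-\tau\}\}$. Hence $\Phi_c(\tau)=\Phi_c(E-\tau)$, and one can take $\wh d=0$ in Theorem \ref{ThmL1}. The minimum over $\nu$ is the infimal convolution formula for $\Phi_c(s)$.
\end{proof}

The set $\cD(s)$ is a bounded approximability set in the sense of \cite{FouRef}, so the $N$-valued problem reduces exactly to the scalar one studied there. The next example shows that Theorem \ref{ThmSym} is sharp for every symmetric norm, already for linear extrapolation from two points.

\begin{prop}\label{PropC}
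For any symmetric norm and $k:=\lceil\varphi(N)\rceil$, there is an instance of model (C), with $M=2$ and with the polynomials of degree at most one as shared class, in which
$$
\aff\ge\frac15\qquad\text{and}\qquad\opt\le\frac{2\varphi(k)}k.
$$
\end{prop}

\begin{proof}
Take $\cX=[0,1]$, $\eps_n=\eps:=1/(4N)$, $x^{(0)}=1$, $x^{(1)}=0$, and $x^{(2)}=\bar x:=k/(2N)$. The functional $\delta_1-\delta_{\bar x}/\bar x+(1/\bar x-1)\delta_0$ vanishes on $V$ and has norm $2/\bar x$. If $\vf,\vf'\in\bK$ have the same data, then $z:=\vf(1)-\vf'(1)$ therefore satisfies $\|z\|_\infty\le4\eps/\bar x=2/k$. It also satisfies $\|z\|_1\le2$. Hence $kz/2$ is a convex combination of vectors with $k$ entries $\pm1$ and the others zero, and $\opt\le2\lb\le2\varphi(k)/k$.

Consider an averaged affine map with error $e$, and write its scalar for the second sample as $c/\bar x$. The two functions $(1-x)\one/N+x\ve_i$, $i=1,2$, belong to $\bK$ and give $|1-c|\le2e$. Next, let $\psi:[0,1]\to[0,1]$ be continuous with $\psi(0)=\psi(1)=0$ and $\psi(\bar x)=1$. The two functions $\one/N\pm2\eps\psi\sigma$ belong to $\bK$, since their components are nonnegative and within $\eps$ of constants. They give $|c|\,\|\sigma\|/k\le e$. As $\|\sigma\|\ge\frac23\varphi(N)\ge k/3$, one concludes that $1\le|1-c|+|c|\le5e$.
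\end{proof}

The same instance with $k=4\le N$ justifies the claim made after Theorem \ref{ThmIntro1}. There $\opt_\infty=\lb_\infty\le1/4$, so the average of any affine $\ell_\infty$-optimal map has $c\ge1/2$. The $\ell_1$-error of that map is then at least $\|\sigma\|_1/8\ge N/12$, whereas the zero map shows that $\opt_1\le1$.

\subsection{Distinct hypothesis classes}

With distinct classes, the relation $f_1+\cdots+f_N=1$ can encode the parity checks of a linear code. This makes Proposition \ref{PropGen} sharp.

\begin{prop}\label{PropDistinct}
Let $N\ge128$, $r:=\lfloor N/128\rfloor$, and $p\in[1,\infty]$. There are an instance of model (H) with $M=1$ and an instance of model (C) with $M=2$ in which $\aff_p\ge\frac1{42}\,r^{\min\{1/2,1/p\}}\opt_p>0$.
\end{prop}

\begin{proof}
Let $\Sigma\in\{0,\pm1\}^{N\times r}$ be the matrix of Lemma \ref{LemSign}. Its rows $\sigma_n$ sum to zero, and $\|\Sigma z\|_1\ge(N/5)\|z\|_2$. For $z\in\bR^r$, put $Tz:=[z;-z;0]\in\bR^N$, and let $Z:=\{[\Sigma z;Tz]:z\in\bR^r\}\subseteq\bR^{2N}$. View the columns $\psi_1,\ldots,\psi_N,\psi_1',\ldots,\psi_N'$ of the orthogonal projector onto $Z^\perp$ as functions on a set $\Omega$ of $2N$ points. Add four points to form $\cX:=\Omega\cup\{x^{(0)},x^{(1)},x^{(2)},\star\}$, and extend these functions by zero. With $1_x$ denoting the indicator of a point, set
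$$
v_n:=\psi_n+1_{x^{(0)}}+1_{x^{(1)}},\qquad v_n':=\psi_n'+1_{x^{(0)}}.
$$
These functions are bounded by $1$ in modulus. The two instances depend on a small $\rho>0$.
\begin{itemize}
\item[(H)] Equip $\bR^\cX$ with $\|f\|_H^2:=f(\star)^2+\rho^{-2}\sum_x(f(x)-f(\star))^2$. Take $V_n={\rm span}\{v_n,v_n'\}$ and $\eps_n=1/(N-1)$, and sample at $x^{(1)}$. Put $\theta:=-1/(N-1)$ and let $\chi$ be the constant function $\theta$.
\item[(C)] Put $\theta:=1/(3N)$ and $\chi:=1_\star+\theta(1_{x^{(0)}}+1_{x^{(1)}})$. Take $V_n={\rm span}\{1,\chi,v_n,v_n'\}$ and $\eps_n=\rho$, and sample at $x^{(1)}$ and $x^{(2)}$.
\end{itemize}
In both instances, every $\vf\in\bK$ has the form
\begin{equation}\label{Rep}
f_n=m_n(1-\chi)+\pi_n\chi+\beta_nv_n+\beta_n'v_n'+O(\rho),
\end{equation}
where $\pi$ is a probability vector and the $m_n$'s are determined by the data. Here and below, $O(\rho)$ is uniform over $\bK$ for fixed $N$. In (C), take $m_n=f_n(x^{(2)})$ and $\pi_n=f_n(\star)$. In (H), take $m_n=1/N$ and define $\pi_n$ by $f_n(\star)=\eps_n(1-\pi_n)$. Then $\pi_n\ge0$ because $V_n$ vanishes at $\star$, and \eqref{Rep} holds because a function of norm at most $1$ is within $\rho$ of its value at $\star$.

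Conversely, take $m_n=1/N$, any probability vector $\pi$, and $[\beta;\beta']=\theta[\Sigma z;Tz]$ with $\|z\|_1\le1$. Then \eqref{Rep} without remainder defines an element of $\bK$. Indeed, the components sum to $1$ because $[\beta;\beta']\in Z$ and both $\beta$ and $\beta'$ have zero sum. In (H), the first two terms add up to the constant $\eps_n(1-\pi_n)\in[0,\eps_n]$. In (C), $f_n(\star)=\pi_n\ge0$, and $f_n\ge(1-\theta)/N-2\theta\ge0$ elsewhere. For these elements,
\begin{equation}\label{Family}
\vf(x^{(1)})=\frac{1-\theta}N\one+\theta(\pi+\Sigma z),\qquad\vf(x^{(0)})=\vf(x^{(1)})+\theta\,Tz,
\end{equation}
and the second sample in (C) is always $\one/N$.

To bound $\opt_p$, subtract the representations \eqref{Rep} of two elements with the same data, and mark differences with a tilde. Then $\tilde m=0$, $\sum_n\tilde\pi_n=0$, and $\|\tilde\pi\|_1\le2$. The relation $\sum_n\tilde f_n=0$ on $\Omega$ gives $[\tilde\beta;\tilde\beta']=[\Sigma z;Tz]+O(\rho)$ for some $z\in\bR^r$. The sample at $x^{(1)}$ gives $\theta\tilde\pi+\tilde\beta=O(\rho)$. Consequently $\|z\|_2\le10|\theta|/N+O(\rho)$ and $\tilde\vf(x^{(0)})=Tz+O(\rho)$. For $\rho$ small enough,
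\begin{equation}\label{OptSmall}
\opt_p\le2\,\lb_p\le21\,r^{(1/p-1/2)_+}\,|\theta|/N.
\end{equation}

To bound $\aff_p$, consider an affine map with error $|\theta|e$. Subtract $\vf(x^{(1)})$ from its output, divide by $\theta$, and keep the first $r$ coordinates. By \eqref{Family}, this produces $R\in\bR^{r\times N}$ and $d\in\bR^r$ such that
$$
\|R(\pi+\Sigma z)+d-z\|_p\le e\qquad\text{for all probability vectors $\pi$ and all }\|z\|_1\le1.
$$
The choices $z=\pm\ve_i$ give $(R\Sigma)_{i,i}\ge1-e$. The choices $z=0$, $\pi=\ve_n$ give $\|R\ve_n+d\|_p\le e$. Since $\sum_n\sigma_n=0$,
$$
r(1-e)\le{\rm tr}(R\Sigma)=\sum_{n=1}^N\ip{R\ve_n+d}{\sigma_n}\le Nr^{1/q}e.
$$
Hence $\aff_p\ge|\theta|\,r^{1/p}/(2N)$. This forces $\opt_p>0$ by Proposition \ref{PropGen}, and comparison with \eqref{OptSmall} gives the result.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmIntro2}]
In all four cases $\kappa_p(N)\ge1$, since instances with $0<\opt_p<\infty$ exist. The first column then follows from Propositions \ref{PropGen} and \ref{PropDistinct}. The second follows from Proposition \ref{PropH} for model (H), and from Theorem \ref{ThmSym} and Proposition \ref{PropC} for model (C).
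\end{proof}

\section{Closing Thoughts}\label{SecEnd}

Some computational and quantitative matters remain unsettled.

\paragraph{Cost of the constructions.}
For $\ell_1$, Theorem \ref{ThmMain} involves at least exponentially many programs in $N$. For a nonpolyhedral norm it involves infinitely many, although approximating the norm by a polyhedral one gives any factor larger than $1$ with finitely many. Theorem \ref{ThmL1}(a) needs one program and the number $s$, which is $\lfloor N/2\rfloor\eps$ in the one-group case when all the $\eps_n$'s equal $\eps$. In general, the partition problem defining $s$ is inherent in the optimal error: if $V$ consists of the constants, $M=1$, $x^{(1)}\ne x^{(0)}$, and $E\le1/2$, then Corollary \ref{CorC} gives $\opt_1=4s$. Is there an inexpensive genuinely optimal map for $1<p<\infty$ when all components have the same model set?

\paragraph{A few hypothesis classes.}
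With $G$ distinct classes and any number of components, the largest loss in $\ell_1$ has order $\sqrt G$, by Theorem \ref{ThmL1}(b) and Proposition \ref{PropDistinct} with $N=G$. For $1<p<\infty$, the joint dependence on $N$ and $G$ is not determined here. The best constants in Theorem \ref{ThmIntro2} are not determined either.

\section*{Appendix}

The matrix used in Proposition \ref{PropDistinct} comes from the sign-matrix form of Kashin's theorem, due to Schechtman \cite{Sch}. A standard argument gives explicit constants.

\begin{lem}\label{LemSign}
If $N\ge128r$, then there is $\Sigma\in\{0,\pm1\}^{N\times r}$ whose rows sum to zero and which satisfies $\|\Sigma z\|_1\ge(N/5)\|z\|_2$ for all $z\in\bR^r$.
\end{lem}

\begin{proof}
Let $J:=\lfloor N/2\rfloor\ge64r$, and let $\sigma_1,\ldots,\sigma_J$ be independent and uniform on $\{\pm1\}^r$. For a unit vector $z$, the second moment of $\ip{\sigma_j}z$ is $1$ and the fourth is at most $3$. Thus $\mathbb E|\ip{\sigma_j}z|\ge1/\sqrt3$ by H\"older's inequality. With independent random signs $\epsilon_j$, the symmetrization and contraction inequalities \cite[Lemmas 26.2 and 26.9]{SB} give, in turn,
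$$
\mathbb E\sup_{\|z\|_2=1}\sum_j\big(\mathbb E|\ip{\sigma_j}z|-|\ip{\sigma_j}z|\big)
\le2\,\mathbb E\sup_{\|z\|_2=1}\sum_j\epsilon_j|\ip{\sigma_j}z|
\le2\,\mathbb E\Big\|\sum_j\epsilon_j\sigma_j\Big\|_2.
$$
The last quantity is at most $2\sqrt{Jr}\le J/4$. Some realization therefore has $\sum_j|\ip{\sigma_j}z|\ge J/4$ for all unit $z$. Let $\Sigma$ have the rows $\pm\sigma_1,\ldots,\pm\sigma_J$, together with a zero row if $N$ is odd. Then $\|\Sigma z\|_1\ge(J/2)\|z\|_2\ge(N/5)\|z\|_2$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{CT} E. J. Cand\`es and T. Tao. Decoding by linear programming. {\em IEEE Trans. Inform. Theory} 51 (2005), 4203--4215.
\bibitem{CW} J. Creutzig and P. Wojtaszczyk. Linear vs. nonlinear algorithms for linear problems. {\em J. Complexity} 20 (2004), 807--820.
\bibitem{DJ} D. L. Donoho and I. M. Johnstone. Minimax risk over $\ell_p$-balls for $\ell_q$-error. {\em Probab. Theory Related Fields} 99 (1994), 277--303.
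\bibitem{FouRef} S. Foucart. Instances of computational optimal recovery: refined approximability models. arXiv:2004.00195 (2020).
\bibitem{Fou} S. Foucart. Optimal prediction of multivalued functions from point samples. arXiv:2412.09894 (2024).
\bibitem{FouNL} S. Foucart. Optimal algorithms for nonlinear estimation with convex models. arXiv:2512.20826 (2025).
\bibitem{JN} A. Juditsky and A. Nemirovski. Near-optimality of linear recovery from indirect observations. {\em Math. Stat. Learn.} 1 (2018), 171--225.
\bibitem{Kas} B. S. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. {\em Izv. Akad. Nauk SSSR Ser. Mat.} 41 (1977), 334--351.
\bibitem{KNU} D. Krieg, E. Novak, and M. Ullrich. On the power of adaption and randomization 2: non-symmetric convex sets. arXiv:2610.33733 (2026).
\bibitem{MR} C. A. Micchelli and T. J. Rivlin. A survey of optimal recovery. In {\em Optimal Estimation in Approximation Theory}, Plenum, 1977, 1--54.
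\bibitem{Roc} R. T. Rockafellar. {\em Convex Analysis}. Princeton University Press, 1970.
\bibitem{Sch} G. Schechtman. Random embeddings of Euclidean spaces in sequence spaces. {\em Israel J. Math.} 40 (1981), 187--192.
\bibitem{SB} S. Shalev-Shwartz and S. Ben-David. {\em Understanding Machine Learning: From Theory to Algorithms}. Cambridge University Press, 2014.
\bibitem{Suk} A. G. Sukharev. On the existence of optimal affine methods for approximating linear functionals. {\em J. Complexity} 2 (1986), 317--322.
\end{thebibliography}

\end{document}
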